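# A minimax threshold for detecting and reducing unfairness in Hölder regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chzhen and Schreuder ask for predictors whose Wasserstein unfairness is, with high probability, at most an $\alpha$ fraction of the unfairness $\mathcal U(f^*)$ of the regression function. We determine the minimax risk of this problem for $\beta$-Hölder regression in dimension $d\ge2$, for every $\beta>0$, with a fixed number of groups and a fixed confidence level. We assume that the unknown feature densities, and the densities of the group-wise laws of $f^*$, are bounded above and below. The risk has a threshold at
$$\mathcal U(f^*)\asymp\rho_n^2\vee\frac1{n\alpha},\qquad \rho_n=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)}.$$
Above a constant multiple of this level, the generic lower bound of Chzhen and Schreuder is attained. Below a smaller multiple, every valid estimator has worst-case risk of order one. In the same model, $\rho_n$ is the minimax separation rate for testing whether $f^*$ satisfies Demographic Parity. The number $\mathcal U(f^*)$, which determines the whole risk-fairness frontier, can be estimated at the locally optimal rate $\rho_n^2+\sqrt{\mathcal U(f^*)/n}$.

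*Keywords:* algorithmic fairness, Demographic Parity, minimax testing, non-smooth functionals, optimal transport.

## 1. Introduction

A predictor satisfies Demographic Parity if its output has the same law in every sensitive group. Chzhen and Schreuder (2022) measure violations of this property by a Wasserstein variance $\mathcal U$. They show that reducing the unfairness of the regression function $f^*$ by a factor $\alpha$ costs exactly $(1-\sqrt\alpha)^2\,\mathcal U(f^*)$ in squared risk. One number therefore describes the entire trade-off.

They also pose a statistical problem: learn an accurate $\hat f$ such that $\mathcal U(\hat f)\le\alpha\,\mathcal U(f^*)$ with high probability. They prove a generic lower bound and match it in a Gaussian linear model where all groups have the same feature distribution. Other models are left open.

Two difficulties arise beyond that example. The budget $\alpha\,\mathcal U(f^*)$ is a non-smooth functional of an unknown function, and it may be zero. Moreover, when the groups have different unknown feature distributions, there is no accurate, exactly fair predictor to fall back on. A learner must then establish that $f^*$ is unfair before it can predict at all.

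We quantify this effect over Hölder classes in dimension $d\ge2$, with unknown feature densities bounded above and below. We work under the density assumption that Chzhen and Schreuder use for post-processing. In this model, deciding whether $f^*$ is fair is as hard as learning $f^*$ up to a logarithmic factor, and we identify that factor.

***Notation.*** We write $\lesssim$, $\gtrsim$, $\asymp$ for relations up to constants. Constants, including $c$ and $C$, depend only on the fixed parameters of the model and on the confidence level $t$. They never depend on $n$, $\alpha$ or $\mathcal U(f^*)$. All statements are for $n$ larger than such a constant. For quantile functions, $\|\cdot\|_2$ is the norm of $L^2(0,1)$.

## 2. Problem statement and contributions

There are $K\ge2$ groups with known positive weights $w_s$ summing to one. For each group $s$, independently, we observe $n$ i.i.d. copies of
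$$Y=f^*(X,s)+\xi,\qquad X\sim\mu_s,\qquad \mathbb E[\xi\mid X]=0,\qquad\mathbb E[\xi^2\mid X]\le\sigma^2,$$
where $\sigma>0$. Let $\nu_s^*$ be the law of $f^*(X,s)$ under $\mu_s$, and let $Q_s^*$ be its quantile function.

**Assumption 2.1.** Fix $d\ge2$, $\beta>0$, $H>0$, $\Lambda>1$ and $\lambda>1$. For every $s$:

1. $\mu_s$ has a density on $[0,1]^d$ with values in $[1/\Lambda,\Lambda]$.
2. $f^*(\cdot,s)$ has $\beta$-Hölder norm at most $H$. That is, its derivatives of order at most $\ell=\lceil\beta\rceil-1$ are bounded by $H$, and those of order $\ell$ are $(\beta-\ell)$-Hölder with constant $H$.
3. $\nu_s^*$ is supported on an interval, on which it has a density with values in $[1/\lambda,\lambda]$.

We denote this model by $\mathcal P$. Estimators may use its parameters. Throughout, $\lambda$ is at least a constant $\lambda_0(\beta,d,H,\Lambda)$. This is needed only for the lower bounds, since the model can be empty when $\lambda$ is small.

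Under Assumption 2.1, each $Q_s^*$ belongs to the compact convex set
$$\mathcal Q=\{Q:[0,1]\to[-H,H]\ \text{Lipschitz},\ \ 1/\lambda\le Q'\le\lambda\ \text{a.e.}\}.$$

### 2.1. Regression with a relative fairness constraint

Put $\|f\|^2=\sum_sw_s\int f(x,s)^2\,d\mu_s$. The risk is $\mathcal R(f)=\|f-f^*\|^2$. If $f$ has group-wise quantile functions $Q_1,\dots,Q_K$ and $\bar Q=\sum_sw_sQ_s$, its unfairness is
$$\mathcal U(f)=\sum_sw_s\|Q_s-\bar Q\|_2^2=\sum_{s<s'}w_sw_{s'}\|Q_s-Q_{s'}\|_2^2.\tag{1}$$
This is the weighted squared $\mathsf W_2$ distance of the group-wise laws to their barycenter. We also write it as $\mathcal U(Q)$, and we set $\mathcal U(f)=\infty$ if $\|f\|=\infty$.

The functional $\mathcal U^{1/2}$ is the norm of an orthogonal projection of $(Q_s)_s$, and the quantile coupling is optimal for $\mathsf W_2$. Hence
$$|\mathcal U^{1/2}(f)-\mathcal U^{1/2}(g)|\le\|f-g\|.\tag{2}$$

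Fix $t\in(0,1/4)$. Following Chzhen and Schreuder, an estimator is **$(\alpha,t)$-valid** if
$$P\big(\mathcal U(\hat f)\le\alpha\,\mathcal U(f^*)\big)\ge1-t\qquad\text{for all }P\in\mathcal P.$$
We study the best risk that a valid estimator can guarantee at a given level $u$ of unfairness:
$$\mathcal M_n(\alpha,u)=\inf\Big\{r:\ \text{some $(\alpha,t)$-valid $\hat f$ has }\sup_{P\in\mathcal P:\ \mathcal U(f^*)=u}P\big(\mathcal R(\hat f)>r\big)\le t\Big\}.$$
Here $0\le u\le u_0:=w_1(1-w_1)H^2/4$.

### 2.2. Contributions

Let $\delta_n=n^{-2\beta/(2\beta+d)}$ be the unconstrained regression rate, so that
$$\rho_n^2=\delta_n\,(\log n)^{-2(\beta+d)/(2\beta+d)}.$$
The generic lower bound of Chzhen and Schreuder is $\delta_n\vee(1-\sqrt\alpha)^2u$. Under Assumption 2.1 we obtain three results.

***The minimax risk (Theorem 5.1).*** Uniformly in $\alpha$ and $u$, the generic bound is tight when $u\ge C(\rho_n^2\vee\frac1{n\alpha})$. In contrast, $\mathcal M_n(\alpha,u)\asymp1$ when $u\le c(\rho_n^2\vee\frac1{n\alpha})$. Nearly fair problems are thus the hardest ones, even for $\alpha=1$.

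***Testing (Theorem 4.2).*** The hypotheses $\mathcal U(f^*)=0$ and $\mathcal U^{1/2}(f^*)\ge\rho$ can be distinguished if and only if $\rho\gtrsim\rho_n$. This is polynomially slower than the classical detection rate $n^{-2\beta/(4\beta+d)}$, although the null hypothesis only compares laws on the real line.

***Estimating the frontier (Theorem 4.1).*** The locally optimal rate for $\mathcal U(f^*)$ is $\rho_n^2+\sqrt{\mathcal U(f^*)/n}$. In particular, root-$n$ estimation over $\mathcal P$ is possible if and only if $\beta\ge d/2$. The classical threshold for quadratic functionals is $d/4$.

## 3. Prior and related works

### 3.1. Fair regression

The barycenter description of the optimal fair predictor, and post-processing by quantile maps, are due to Chzhen et al. (2020) and Le Gouic, Loubes and Rigollet (2020). The predictor in Section 5.1 combines this post-processing with the conservative shrinkage of Chzhen and Schreuder (2022).

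Fukuchi and Sakuma (2023) observe that exact parity under an unknown feature distribution forces constant predictions. They, and Fukuchi (2025), study minimax rates under asymptotic fairness instead. Our tilting argument in Section 5.2 builds on that observation. Wang, Zhang and Wong (2026) and Generali Lince et al. (2026) give guarantees for unfairness budgets chosen by the user. Sharma et al. (2026) estimate the classification frontier from soft labels. To our knowledge, none of the three rates in Section 2.2 appears in this literature.

### 3.2. Non-smooth functionals

Polynomial approximation and moment matching for non-smooth functionals were developed by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). For the $L_1$ norm of a univariate signal, Han, Jiao and Mukherjee (2020) obtain the rate $(n\log n)^{-\beta/(2\beta+1)}$ over Besov balls with finite integrability index, using a single bandwidth.

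To reach $\rho_n$ we use many bandwidths, with Taylor orders that decrease geometrically. Estimating powers by products of independent copies is classical (Nemirovski, 2000), and the telescoping resembles multilevel Monte Carlo (Giles, 2008).

Chernozhukov, Fernández-Val and Luo (2018) and Chen and Gao (2025) study the law of a regression function at regular level sets. We make no assumption on the gradient.

Our lower bound needs a null hypothesis under which parity holds *exactly*, and priors with independent coordinates do not provide this. We use random permutations instead. Han and Niles-Weed (2024) give a general theory of permutation mixtures; the elementary Lemma B.1 suffices here.

## 4. Estimating and testing the unfairness of $f^*$

**Theorem 4.1 (Estimation).** *Under Assumption 2.1 there is an estimator $\hat{\mathcal U}$ such that, for all $P\in\mathcal P$,*
$$\mathbb E|\hat{\mathcal U}-\mathcal U(f^*)|\lesssim\rho_n^2+\sqrt{\mathcal U(f^*)/n}.$$
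*Moreover, for all $u\in[0,u_0]$,*
$$\inf_{\hat{\mathcal U}}\ \sup_{P\in\mathcal P:\ \mathcal U(f^*)\le u}\mathbb E|\hat{\mathcal U}-\mathcal U(f^*)|\asymp u\wedge\big(\rho_n^2+\sqrt{u/n}\big).$$

**Theorem 4.2 (Testing).** *Under Assumption 2.1 there is a test of $\mathcal U(f^*)=0$ against $\mathcal U(f^*)\ge C\rho_n^2$ with both error probabilities at most $t$. For every test of $\mathcal U(f^*)=0$ against $\mathcal U(f^*)\ge c\rho_n^2$, the two worst-case error probabilities sum to at least $1-o(1)$.*

### 4.1. Upper bound

The next result concerns one group, so we drop the index $s$. It is proved in Appendix A.

**Proposition 4.3.** *Under Assumption 2.1:*

*(a) There is an estimator $\hat Q\in\mathcal Q$ with $\mathbb E\|\hat Q-Q^*\|_2^2\lesssim\rho_n^2$.*

*(b) For any given $\varphi$ with $\|\varphi'\|_\infty+\mathrm{Lip}(\varphi')\lesssim1$, there is an estimator $\hat\Phi$ with*
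$$\mathbb E\Big|\hat\Phi-\int\varphi\,d\nu^*\Big|\lesssim\rho_n^2+n^{-1/2}\|\varphi'\|_{L^2(\nu^*)}.$$

*Proof of the upper bounds in Theorems 4.1 and 4.2.* Compute $\hat Q_s$ on half of the data, and let $\hat F_s$ be its distribution function. Put
$$e^2=\sum_sw_s\|\hat Q_s-Q_s^*\|_2^2,\qquad \Delta_s=\hat Q_s-\sum_{s'}w_{s'}\hat Q_{s'}.$$
We have $|\mathcal U^{1/2}(\hat Q)-\mathcal U^{1/2}(f^*)|\le e$. By Markov's inequality, thresholding $\mathcal U(\hat Q)$ gives the required test.

Let $\varphi_s$ be a primitive of $\Delta_s\circ\hat F_s$. Then $\varphi_s'$ is bounded and $\lambda^2$-Lipschitz, and $\varphi_s'\circ\hat Q_s=\Delta_s$. Expanding first the quadratic form (1) and then $\varphi_s$ gives
$$\begin{aligned}\mathcal U(f^*)&=\mathcal U(\hat Q)+2\sum_sw_s\int_0^1\Delta_s\,(Q_s^*-\hat Q_s)+O(e^2)\\&=\mathcal U(\hat Q)+2\sum_sw_s\Big(\int\varphi_s\,d\nu_s^*-\int_0^1\varphi_s\circ\hat Q_s\Big)+O(e^2).\end{aligned}$$
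Define $\hat{\mathcal U}$ by estimating each $\int\varphi_s\,d\nu_s^*$ on the other half of the data, using part (b). Note that
$$\|\varphi_s'\|_{L^2(\nu_s^*)}\le\|\Delta_s\|_2+\lambda^2\|Q_s^*-\hat Q_s\|_2\lesssim\mathcal U^{1/2}(f^*)+e.$$
Since $\mathbb Ee^2\lesssim\rho_n^2$ and $n^{-1/2}\le\rho_n$, the first bound of Theorem 4.1 follows. The zero estimator gives the bound $u$. ∎

### 4.2. Lower bound

All our lower bounds use $\mathcal N(0,\sigma^2)$ noise. The following construction is carried out in Appendix B.

**Proposition 4.4.** *For every $u\in(0,c\rho_n^2]$ there are a feature distribution $\mu$, finite sets of functions $\mathcal F_0,\mathcal F_1$, and $f^\circ\in\mathcal F_0$ with the following properties. Let $P_f$ be the law of the data when all groups have feature distribution $\mu$, group $1$ has regression function $f$, and the others have $f^\circ$. Then, uniformly in $u$:*

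1. *Every $P_f$ with $f\in\mathcal F_0\cup\mathcal F_1$ belongs to $\mathcal P$, and $\|f-f^\circ\|_\infty=o(1)$.*
2. *The unfairness is $0$ for $f\in\mathcal F_0$ and $u$ for $f\in\mathcal F_1$.*
3. *The uniform mixtures of $P_f$ over $\mathcal F_0$ and over $\mathcal F_1$ are at total variation distance $o(1)$.*

We also use the **shift model**. It has uniform features, $f^*(x,1)=ax_1$, and $f^*(x,s)=ax_1+\Delta$ for $s\ge2$. Here $a>0$ is the small constant fixed in Appendix B.2, and $\Delta\in[0,H/2]$. This model belongs to $\mathcal P$ and has unfairness $w_1(1-w_1)\Delta^2$.

*Proof of the lower bounds in Theorems 4.1 and 4.2.* Proposition 4.4 gives the testing bound, and an estimation error $\gtrsim u\wedge\rho_n^2$.

For $u\ge\rho_n^2$, take the shift model with unfairness $u$ and compare it with the one with shift $\Delta-n^{-1/2}$. Their Kullback–Leibler divergence is bounded, and their unfairnesses differ by $\gtrsim\sqrt{u/n}$. Le Cam's two-point bound completes the proof. ∎

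## 5. Minimax risk under relative improvement

Put $u_n(\alpha)=\rho_n^2\vee\frac1{n\alpha}$, with $u_n(0)=\infty$.

**Theorem 5.1.** *Under Assumption 2.1, for all $\alpha\in[0,1]$ and $u\in[0,u_0]$,*
$$\mathcal M_n(\alpha,u)\asymp\begin{cases}1&\text{if }u\le c\,u_n(\alpha),\\ \delta_n\vee(1-\sqrt\alpha)^2u&\text{if }u\ge C\,u_n(\alpha).\end{cases}$$
*Moreover, there is an $(\alpha,t)$-valid estimator, which does not know $u$, such that whenever $\mathcal U(f^*)\ge Cu_n(\alpha)$, with probability at least $1-t$,*
$$\mathcal R^{1/2}(\hat f)\le(1-\sqrt\alpha)\,\mathcal U^{1/2}(f^*)+C\delta_n^{1/2}.\tag{3}$$

### 5.1. The algorithm and the upper bound

Split the data into three parts.

1. On the first part, compute a local polynomial estimator $\tilde f$ with $\mathbb E\|\tilde f-f^*\|^2\lesssim\delta_n$ (Appendix A.1). Add to it $\zeta x_1$, with $\zeta$ uniform on $[0,\delta_n^{1/2}]$. By Fubini's theorem, its group-wise distribution functions $\tilde F_s$ are then almost surely continuous.
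2. On the second part, compute $\hat Q_s$ from Proposition 4.3(a). Put $\bar Q=\sum_sw_s\hat Q_s$ and $\hat V=\mathcal U^{1/2}(\hat Q)$.
3. On the third part, compute the empirical distribution function $G_s$ of $\tilde f(X,s)$. Put $g(x,s)=\bar Q\circ G_s\circ\tilde f(x,s)$.

By the Markov and Dvoretzky–Kiefer–Wolfowitz inequalities, there are deterministic $\delta\asymp\delta_n^{1/2}$, $\rho\asymp\rho_n$ and $\gamma\asymp n^{-1/2}$, with $\delta\ge\rho\vee\gamma$, such that with probability at least $1-t$,
$$\|\tilde f-f^*\|\le\delta,\qquad\max_s\|\hat Q_s-Q_s^*\|_2\le\rho,\qquad\lambda\max_s\|G_s-\tilde F_s\|_\infty\le\gamma.\tag{4}$$
If $\sqrt\alpha(\hat V-\rho)<\gamma$, output $\hat f=0$. Otherwise output
$$\hat f=\tau\tilde f+(1-\tau)g,\qquad\tau=\frac{\sqrt\alpha(\hat V-\rho)-\gamma}{\hat V+3\delta}\in[0,1].$$

*Proof of the upper bounds in Theorem 5.1.* The zero predictor is fair and has risk at most $H^2$. We therefore work on the event (4), in the second case of the rule. Write $V=\mathcal U^{1/2}(f^*)$, so that $|\hat V-V|\le\rho$.

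The function $g^\circ(x,s)=\bar Q\circ\tilde F_s\circ\tilde f(x,s)$ is exactly fair, and $\|g-g^\circ\|\le\gamma$. If $\tilde Q_s$ is the quantile function of $\tilde F_s$, then
$$\|\tilde f-g^\circ\|=\Big(\sum_sw_s\|\tilde Q_s-\bar Q\|_2^2\Big)^{1/2}\le\delta+V+\rho\le\hat V+3\delta.$$
Validity follows from (2):
$$\mathcal U^{1/2}(\hat f)\le\|\hat f-g^\circ\|\le\tau(\hat V+3\delta)+\gamma=\sqrt\alpha(\hat V-\rho)\le\sqrt\alpha\,V.$$
For the risk,
$$\|\hat f-f^*\|\le\delta+\gamma+(1-\tau)(\hat V+3\delta)\le(1-\sqrt\alpha)V+8\delta.$$
On (4), the second case occurs whenever $V\ge2\rho+\gamma/\sqrt\alpha$. This proves (3). ∎

### 5.2. Lower bound

The idea is to change the feature distribution of one group without changing any $\nu_s^*$.

Suppose group $1$ has feature distribution $\mu$ and regression function $f$, with mean $\bar f$. For small $\eta>0$, define
$$d\mu^\eta=\big(1+\eta(f-\bar f)\big)\,d\mu,\qquad f^\eta=Q_1^*\circ F_\eta\circ f,$$
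where $F_\eta$ is the distribution function of $f$ under $\mu^\eta$. The **tilted model** $P^\eta$ uses $(\mu^\eta,f^\eta)$ in group $1$ and leaves the other groups unchanged. The law of $f^\eta$ under $\mu^\eta$ is still $\nu_1^*$, so $P$ and $P^\eta$ have the same unfairness.

**Lemma 5.2.** *Let $P,P^\eta\in\mathcal P$ have unfairness $u$, and let $\hat f$ be $(\alpha,t)$-valid. With $P$-probability at least $1-2t-\mathrm{TV}(P,P^\eta)$,*
$$\|\hat f(\cdot,1)-f\|_{L^2(\mu)}\ge\frac1{\sqrt{12}\,\lambda}-\frac{C\sqrt{\alpha u}}\eta.$$

*Proof.* With the stated probability, the output has unfairness at most $\alpha u$ under both sets of feature distributions. By (1), the means of $\hat f(\cdot,1)$ under $\mu$ and under $\mu^\eta$ are then both within $C\sqrt{\alpha u}$ of the mean prediction in group $2$.

These two means differ by $\eta\,\mathrm{Cov}_\mu(\hat f(\cdot,1),f)$. By the Cauchy–Schwarz inequality,
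$$\|\hat f(\cdot,1)-f\|_{L^2(\mu)}\sqrt{\mathrm{Var}_\mu f}\ \ge\ \mathrm{Cov}_\mu\big(f-\hat f(\cdot,1),f\big)\ \ge\ \mathrm{Var}_\mu f-C\sqrt{\alpha u}/\eta.$$
Finally, a law with density at most $\lambda$ has variance at least $1/(12\lambda^2)$. ∎

*Proof of the lower bounds in Theorem 5.1.* Let $\hat f$ be valid. In each case we find a model with unfairness $u$ under which the risk is large with probability at least $1-3t>t$.

**Case $\alpha u\le c/n$.** Take the shift model with unfairness $u$, and let $\eta=c'/\sqrt n$. Here $f^\eta-f$ is a quadratic polynomial with coefficients $O(\eta)$. Thus $P^\eta\in\mathcal P$ and $\mathrm{KL}(P,P^\eta)\lesssim n\eta^2$. Choose $c'$ so that $\mathrm{TV}(P,P^\eta)\le t$, and then choose $c$ small. Lemma 5.2 gives $\mathcal R(\hat f)\gtrsim1$.

**Case $0<u\le c\rho_n^2$.** Use Proposition 4.4 and fix $f\in\mathcal F_0$. By Lemma B.2, $P_f^\eta\in\mathcal P$ for small $\eta$, and $\mathrm{TV}(P_f,P_f^\eta)\to0$ as $\eta\to0$ with $n$ fixed. Since $P_f$ has zero unfairness, the last term in Lemma 5.2 vanishes. Hence the event
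$$\mathcal E=\big\{\|\hat f(\cdot,1)-f^\circ\|_{L^2(\mu)}\ge1/(4\lambda)\big\}$$
has $P_f$-probability at least $1-2t$.

This event does not depend on $f$. By property 3, it has probability at least $1-2t-o(1)$ under some $P_f$ with $f\in\mathcal F_1$. That model has unfairness $u$, and on $\mathcal E$ the risk is at least $w_1/(25\lambda^2)$.

**All $u\in[0,u_0]$.** Lemma B.3 gives a model with unfairness $u$ under which $\mathcal R(\hat f)\gtrsim\delta_n$ with probability at least $1-t$. By validity and (2), $\mathcal R(\hat f)\ge(1-\sqrt\alpha)^2u$ also holds with probability at least $1-t$. ∎

## 6. Conclusion

Under Assumption 2.1, a relative fairness guarantee costs no more than the generic lower bound predicts, provided that the unfairness of $f^*$ is detectable and the budget $\alpha\,\mathcal U(f^*)$ is at least of order $1/n$. If either condition fails by a sufficiently large constant factor, the guarantee rules out uniformly consistent prediction.

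We have not treated $d=1$, adaptation to $\beta$, or the constants inside the threshold window. Proposition 4.4 uses a feature density that is bounded but oscillates. The threshold may be smaller if the feature densities are also assumed smooth.

## Appendix A. Proof of Proposition 4.3

We drop the group index and write $f$, $\mu$, $\nu$ for the regression function, the feature distribution and the law of $f(X)$.

### A.1. Base estimators

Let $L=\lfloor c_*\log n\rfloor$, where $c_*\in(0,1]$ is chosen in Section A.4. Keep $N=\lfloor n/2\rfloor$ observations $(X_i,Y_i)$ as an evaluation sample.

Split the rest into at most $C_\beta L$ blocks with independent Poisson sizes of mean $m=n/(4C_\beta L)$. The constant $C_\beta$ is large enough to supply the blocks used below. The blocks are then independent Poisson processes. The data run out with probability at most $e^{-cn}$, in which case we output a default value. This event is negligible, because final estimates can be clipped to a range of bounded length.

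Put
$$h=m^{-1/(2\beta+d)},\quad\varepsilon=h^\beta,\quad J=\lceil\beta^{-1}\log_2L\rceil,\quad k_j=\lceil L2^{-j\beta/2}\rceil,\quad b=C_1\varepsilon/L,$$
where $0\le j\le J$ and $C_1$ is a large constant. Then
$$b\asymp\rho_n,\qquad n^{-1}\le\varepsilon^2h^d,\qquad\min_jk_j\gtrsim\sqrt L,\qquad\sum_j(1+j)k_j\lesssim L.$$

For one block, let $T_j(x)$ be the value at $x$ of the least squares polynomial of degree $\ell$, fitted to the points within sup-distance $h_j=2^{-j}h$ of $x$. Form the Gram matrix of the monomials in $(X-x)/h_j$, divided by $mh_j^d$. Set $T_j(x)=0$ unless its eigenvalues lie in a suitable fixed interval $[c,C]$.

By the bounds on the feature density and Bernstein's inequality, this condition fails with probability at most $Ce^{-cmh_j^d}$, which is smaller than any power of $1/n$. When it holds, the fit has $O(mh_j^d)$ weights, each of size $O(1/(mh_j^d))$, and it reproduces polynomials. With $f_j=\mathbb ET_j$, we obtain the usual bounds
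$$|f_j(x)-f(x)|\le C_0\varepsilon2^{-j\beta},\qquad\|T_j(x)-f(x)\|_{L^2(P)}\le C_0\varepsilon2^{jd/2}.\tag{5}$$
In particular, $\|f_J-f\|_\infty\lesssim b$. The estimator $T_0$ built from a single block with $m\asymp n$ serves as $\tilde f$ in Section 5.1.

Let the pilot $p=p(x)$ be the median of $B=4L+9$ independent copies of $T_0(x)$. Chebyshev's inequality gives $P(|p-f(x)|>z)\le(2C_0\varepsilon/z)^B$. Hence $Z=1+|p-f(x)|/\varepsilon$ satisfies
$$\mathbb EZ^r\le C^r\qquad(1\le r\le2L+4).\tag{6}$$

### A.2. A multilevel Taylor estimator

Using a fresh block for each pair $(j,i)$ with $1\le i\le k_j$, define
$$D_{0,i}=T_0(x)-p,\qquad D_{j,i}=T_j(x)-T_{j-1}(x)\quad(j\ge1).$$
Given $p$, these variables are independent. Their means are $d_0=f_0(x)-p$ and $d_j=f_j(x)-f_{j-1}(x)$, so that $p+\sum_jd_j=f_J(x)$. The variable $T^\circ(x)=p+\sum_jD_{j,1}$ is independent of $p$ and has mean $f_J(x)$.

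For a smooth function $g$, set
$$\Psi_xg=\sum_{r_0=0}^{k_0}\cdots\sum_{r_J=0}^{k_J}g^{(r_0+\dots+r_J)}(p)\prod_{j=0}^J\frac{D_{j,1}\cdots D_{j,r_j}}{r_j!}.$$

**Lemma A.1.** *Let $\omega>0$ satisfy $\omega(y)\le(1+|y-y'|/\varepsilon)^2\omega(y')$ for all $y,y'$. Suppose $|g^{(r)}|\le(2/b)^r\omega$ for all $r\ge2$. If $C_1$ is large enough, then*
$$|\mathbb E\Psi_xg-g(f_J(x))|\lesssim\omega(f(x))/L,\tag{7}$$
$$\|\Psi_xg-g(p)-g'(p)(T^\circ-p)\|_{L^2(P)}\le e^{CL}\omega(f(x)).\tag{8}$$
*If the derivative bound also holds for $r=1$, then*
$$\|\Psi_xg-g(f(x))\|_{L^2(P)}\le e^{CL}\omega(f(x)).\tag{9}$$
*The constant $C$ does not depend on $c_*$.*

*Proof.* **Bias.** Condition on $p$. Let $S_j$ be translation by $d_j$, and let $R_j=S_j-\sum_{r\le k_j}d_j^r\partial^r/r!$. These operators commute, and
$$\mathbb E[\Psi_xg\mid p]=\prod_j(S_j-R_j)g(p),\qquad\prod_jS_jg(p)=g(f_J(x)).$$
By Taylor's formula, $R_j$ is $d_j^{k_j+1}\partial^{k_j+1}/(k_j+1)!$ composed with an average of translations of size at most $|d_j|$.

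Expand the product. Every term containing some $R_j$ evaluates a derivative of order at least $2$ within distance $C\varepsilon Z$ of $f(x)$. The conditional bias is therefore at most
$$CZ^2\omega(f(x))\Big(\prod_j(1+\eta_j)-1\Big),\qquad\eta_j=\frac{(2|d_j|/b)^{k_j+1}}{(k_j+1)!}.$$
By (5) and $k!\ge(k/e)^k$, we have $\eta_0\le(CZ/C_1)^{L+1}$ and $\eta_j\le(C/C_1)^{k_j+1}$ for $j\ge1$. For large $C_1$, (6) bounds the expectation by $C(J+1)2^{-c\sqrt L}\omega(f(x))$. This proves (7).

**Second moment.** For large $C_1$, the conditional $L^2$ norm of $2D_{j,i}/b$ is at most $s_j$, where $s_0=LZ$ and $s_j=L2^{jd/2}$ for $j\ge1$. For $s\ge k$ we have $\sum_{r\le k}s^r/r!\le(es/k)^k$.

By independence and the triangle inequality, the sum of the terms of total order at least $2$ has conditional $L^2$ norm at most
$$\omega(p)\prod_j(es_j/k_j)^{k_j}\le\omega(f(x))\,Z^{L+2}\exp\Big(C\sum_j(1+j)k_j\Big).$$
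Together with (6), this gives (8). Under the additional hypothesis, the same bound covers the terms of order $1$. Also $|g(p)-g(f(x))|\lesssim LZ^3\omega(f(x))$, and (9) follows. ∎

Partition $[0,1]^d$ into equal cubes $I$, called cells, with side in $[h/2,h]$. Suppose a random variable $A_x$ depends only on the block observations within sup-distance $h$ of $x$, and has standard deviation at most $v(x)$.

Restrictions of a Poisson process to disjoint sets are independent. Each $\int_IA_x\,d\mu$ is therefore correlated with only boundedly many of the others. Conditioning on the blocks gives
$$\mathrm{Var}\Big(\frac1N\sum_iA_{X_i}\Big)\lesssim\frac1n\int\mathbb EA_x^2\,d\mu+\sum_I\Big(\int_Iv\,d\mu\Big)^2.\tag{10}$$

### A.3. Level sets meet many cells

The next lemma provides enough averaging to absorb the factor $e^{CL}$.

**Lemma A.2.** *Let $\pi_I(y)=\int_I(1+|f-y|/\varepsilon)^{-2}\,d\mu$. There is a constant $\kappa>0$ such that*
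$$\int_{\mathbb R}\sum_I\pi_I(y)^2\,dy\lesssim\varepsilon^2h^\kappa.$$

*Proof.* Since $\int\pi_I=2\varepsilon\mu(I)$, it suffices to show that $\sum_I\mu(I)\|\pi_I\|_\infty\lesssim\varepsilon h^\kappa$. If $\beta<d$, this follows from $\pi_I\lesssim h^d=\varepsilon h^{d-\beta}$.

Now let $\beta\ge d$, and consider any cube of side $r$ in $[0,1]^d$. Its $\mu$-mass is at least $r^d/\Lambda$, so $f$ oscillates on it by at least $r^d/(\lambda\Lambda)$. Hence the maximum $A$ of some $|\partial_if|$ on the cube satisfies $A\gtrsim r^{d-1}$.

On this cube, $\partial_if$ is a polynomial of degree at most $d-2$ plus a remainder of size $O(r^{d-1})$ with Lipschitz constant $O(r^{d-2})$. By equivalence of norms on polynomials, $\partial_if$ has Lipschitz constant $O(A/r)$ there. Thus there is a fixed integer $q\ge2$ such that, when the cube is cut into $q^d$ equal subcubes, $|\nabla f|\gtrsim r^{d-1}$ throughout one of them.

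Apply this repeatedly to the remaining subcubes. After $j$ steps, $|\nabla f|\gtrsim q^{-j(d-1)}$ outside a set of volume $(1-q^{-d})^j$. Consequently,
$$\mu\{|\nabla f|\le\sqrt h\}\lesssim h^\kappa\qquad\text{for some }\kappa\in(0,1/2].$$
The density bound on $\nu$ gives $\pi_I\le2\lambda\varepsilon$. The cells contained in this set therefore contribute $O(\varepsilon h^\kappa)$.

Since $\nabla f$ is Lipschitz, on any other cell some partial derivative has constant sign and modulus $\gtrsim\sqrt h$. Integrating in that coordinate gives $\pi_I\lesssim h^{d-1}\varepsilon/\sqrt h\le\varepsilon\sqrt h$, because $d\ge2$. ∎

### A.4. Completion of the proof

Choose $c_*$ so small that each factor $e^{CL}(h^\kappa+h^d)$ below is at most $L^{-4}$.

Let $\mathcal K$ be an even probability density whose Fourier transform is smooth and supported in $[-1,1]$. Integrating by parts twice in the inversion formula gives
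$$|\mathcal K^{(r)}(y)|\le C2^r(1+|y|)^{-2}\qquad(r\ge0).$$
Let $W$ have density $\mathcal K$. It has moments of all orders.

*Proof of (a).* Put $g_y(z)=P(z+bW\le y)$ and $\check F(y)=N^{-1}\sum_i\Psi_{X_i}g_y$. Up to a constant factor, $g_y$ satisfies all the hypotheses of Lemma A.1 with $\omega(z)=(1+|z-y|/\varepsilon)^{-2}$.

The distribution function $F$ of $\nu$ is Lipschitz, $\|f_J-f\|_\infty\lesssim b$, and $\int\omega\,d\nu\lesssim\varepsilon$. So (7) gives $|\mathbb E\check F(y)-F(y)|\lesssim b$. By (9), (10) and Lemma A.2,
$$\mathbb E\int_{-H}^H(\check F-F)^2\lesssim b^2+e^{CL}\big(n^{-1}+\varepsilon^2h^\kappa\big)\lesssim b^2.$$
Choose $\hat Q\in\mathcal Q$ whose distribution function $\hat F$ is closest to $\check F$ in $L^2[-H,H]$. Then $\mathbb E\int(\hat F-F)^2\lesssim b^2$.

It remains to pass to quantile functions. By Fubini's theorem,
$$\int(\hat F-F)^2=2\iint_{z<z'}\Big[\big(\hat Q(z)-Q^*(z')\big)_++\big(Q^*(z)-\hat Q(z')\big)_+\Big]\,dz\,dz'.$$
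Fix $z$ and put $D=|\hat Q(z)-Q^*(z)|\le2H$. For every $z'$ within $D/(2\lambda)$ of $z$, the integrand at the ordered pair is at least $D/2$. These points $z'$ fill a length $\gtrsim D$ of $(0,1)$. Hence $\|\hat Q-Q^*\|_2^2\lesssim\int(\hat F-F)^2$. ∎

*Proof of (b).* Put $g(z)=\mathbb E\varphi(z+bW)$. Then
$$|g-\varphi|\lesssim b^2,\qquad|g'-\varphi'|\lesssim b,\qquad|g^{(r)}|\lesssim b^2(2/b)^r\quad(r\ge2).$$
With $\omega=1$, and up to constant factors, (7) and (8) apply to $g/b^2$, while (7) and (9) apply to $g'/b$.

Let $\tilde\Psi$ be a copy of $\Psi$ built from independent blocks, with its own pilot. Define
$$\hat\Phi=\frac1N\sum_i\Big[\Psi_{X_i}g+\big(Y_i-T^\circ(X_i)\big)\tilde\Psi_{X_i}g'\Big].$$
Each summand equals $g(f(X_i))+\xi_i\tilde\Psi_{X_i}g'+A_{X_i}$, where, suppressing $x$,
$$A=\Psi g+(f-T^\circ)\tilde\Psi g'-g(f).$$
By (7) and Taylor's formula,
$$\mathbb EA=g(f_J)+(f-f_J)g'(f_J)-g(f)+O(b^2)=O(b^2).$$
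Next, write
$$\begin{aligned}A={}&\big[\Psi g-g(p)-g'(p)(T^\circ-p)\big]+\big[g(p)+g'(p)(f-p)-g(f)\big]\\&+(f-T^\circ)\big[\tilde\Psi g'-g'(p)\big].\end{aligned}$$
The two factors in the last product are independent. Thus (5), (6), (8) and (9) give $\|A\|_{L^2(P)}\le e^{CL}\varepsilon^2$. By (10), the average of the $A_{X_i}$ has variance at most $e^{CL}\varepsilon^4h^d\lesssim b^4$.

The average of the $\xi_i\tilde\Psi_{X_i}g'$ is centered. By (9), its variance is at most
$$Cn^{-1}\big(\|\varphi'\|_{L^2(\nu)}^2+e^{CL}b^2\big)\lesssim n^{-1}\|\varphi'\|_{L^2(\nu)}^2+b^4.$$

Finally, $\varphi$ oscillates by at most $\lambda\|\varphi'\|_{L^1(\nu)}$ on the support of $\nu$. The average of the $g(f(X_i))$ therefore estimates $\int\varphi\,d\nu$ with expected error $\lesssim b^2+n^{-1/2}\|\varphi'\|_{L^2(\nu)}$. Adding the three bounds proves (b). ∎

## Appendix B. Constructions for the lower bounds

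### B.1. Moment matching for random permutations

**Lemma B.1.** *Let $\theta,\theta'\in[0,s]^M$ have at most $M_0$ nonzero entries each, and equal power sums of orders $1,\dots,k-1$. Suppose $0<s^2\le k$ and $M_0^2e^k\le M$. Permute each vector uniformly at random and add $\mathcal N(0,I_M)$ noise. The two resulting laws are at total variation distance at most $(s^2/k)^{k/2}$.*

*Proof.* For a multi-index $\mathbf j$, let $m_{\mathbf j}$ and $m'_{\mathbf j}$ be the mixed moments of the permuted vectors. They are the values at $\theta$ and $\theta'$ of one symmetric polynomial of degree $|\mathbf j|$. By Newton's identities they agree when $|\mathbf j|<k$. If $\mathbf j$ has $r$ nonzero coordinates, both lie in $[0,(M_0/M)^rs^{|\mathbf j|}]$.

Expand the two densities with respect to $\mathcal N(0,I_M)$ in Hermite polynomials. For any $z\ge1$, the Cauchy–Schwarz inequality gives
$$4\,\mathrm{TV}^2\le\sum_{|\mathbf j|\ge k}\frac{(m_{\mathbf j}-m'_{\mathbf j})^2}{\mathbf j!}\le z^{-k}\Big(1+\frac{M_0^2}{M^2}\big(e^{zs^2}-1\big)\Big)^M.$$
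With $z=k/s^2$, the right side is at most $e\,(s^2/k)^k$. ∎

### B.2. A family of admissible functions

Let $h$ be a small power of $1/2$. Tile the slab $\{5/8\le x_1\le7/8\}$ by cells $I$ of side $h$. A **row** consists of the $M=h^{-(d-1)}$ cells with the same range of $x_1$.

Fix $\vartheta\in(0,1)$ with $(1+\vartheta)/(1-\vartheta)\le\sqrt\Lambda$. Fix a smooth function $\chi$ with values in $[0,1]$, compactly supported in $(0,1)^d$, and equal to one on a cube of volume at least $1-\vartheta/8$. Let $\chi_I$ be its rescaling to $I$.

For a small constant $a>0$, define
$$v(x_1)=\begin{cases}ax_1&\text{if }\beta\ge1,\\ a\min(x_1,1-x_1)+z_h(x_1)&\text{if }\beta<1.\end{cases}$$
Here $z_h$ vanishes outside $[5/8,7/8]$, is affine on each row, and takes the values $0$ and $ah^\beta$ alternately at the row boundaries. Consider the functions
$$f(x)=v(x_1)+\sum_Ic_I\chi_I(x),\qquad0\le c_I\le c_0h^\beta.\tag{11}$$
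Choose $a$ small, and then $c_0\le a$ small. These functions then have Hölder norm at most $H/2$, and $|\partial_1f-v'|\le|v'|/2$ almost everywhere.

We check part 3 of Assumption 2.1, for any admissible feature density, by changing variables along lines in the direction $x_1$.

- **If $\beta\ge1$,** each line is mapped onto $[0,a]$ with derivative in $[a/2,3a/2]$. This gives both density bounds.
- **If $\beta<1$,** the range is $[0,a/2]$, and the part $x_1\le1/2$ gives the lower bound. On the slab, $|f-a(1-x_1)|\le2ah^\beta$, so a given level is met in $O(h^{\beta-1})$ rows. In each row $f$ is monotone in $x_1$, with slope of modulus $\gtrsim h^{\beta-1}$. This gives the upper bound.

These bounds, together with those for the function $ax_1$, determine $\lambda_0$.

If the feature density depends only on $x_1$, then *permuting the coefficients within a row leaves the law of $f(X)$ unchanged*.

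### B.3. Proof of Proposition 4.4

Take
$$h\asymp(\log n/n)^{1/(2\beta+d)},\qquad k=\lfloor\tfrac14\log_2M\rfloor,\qquad M_0=2^{k-1}.$$
Since $d\ge2$, we have $k\asymp\log n$. Let $0<b\le b_{\max}:=c_0h^\beta/k$, and note that $b_{\max}\asymp\rho_n$. Let $\mu$ have density proportional to
$$1+\vartheta\cos\big(\pi v(x_1)/b\big).$$
This density takes values in $[\Lambda^{-1/2},\Lambda^{1/2}]$.

Let $E_0$ and $E_1$ be the multisets of Hamming weights of the strings in $\{0,1\}^k$ of even and odd weight, respectively. Each has $M_0$ elements. Their power sums of order less than $k$ agree, because $\sum_j(-1)^j\binom kjj^r=0$ for $r<k$.

Define $\mathcal F_i$ as the set of functions (11) with $c_I=b\theta_I$, where in every row the numbers $\theta_I$ are an arrangement of $M/2$ zeros and $M/(2M_0)$ copies of $E_i$. Fix any $f^\circ\in\mathcal F_0$. Property 1 follows from Section B.2.

**Separation.** All functions in $\mathcal F_i$ have the same law $\nu_i$ under $\mu$. The unfairness is therefore zero on $\mathcal F_0$, and equals $w_1(1-w_1)\mathsf W_2^2(\nu_0,\nu_1)$ on $\mathcal F_1$.

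Flipping the first bit matches $E_0$ with $E_1$. We can thus choose $f_0\in\mathcal F_0$ and $f_1\in\mathcal F_1$ that agree on half of the cells, while on the other half their numbers $\theta_I$ are even and odd, respectively, and differ by one. In particular, $\mathsf W_2(\nu_0,\nu_1)\le b$.

For the reverse bound, use the $1$-Lipschitz function $\psi(y)=(b/\pi)\cos(\pi y/b)$. Consider a cell on which $f_0$ and $f_1$ differ. On $\{\chi_I=1\}$,
$$\psi(f_0)-\psi(f_1)=\frac{2b}\pi\cos(\pi v/b).$$
The phase $\pi v/b$ is affine there and varies by $\gtrsim k$. Hence the Lebesgue average of $\cos(\pi v/b)\big(1+\vartheta\cos(\pi v/b)\big)$ over this set is $\vartheta/2+o(1)$, uniformly in $b$. The rest of the cell has relative volume at most $\vartheta/8$. It follows that
$$\int_I\big(\psi(f_0)-\psi(f_1)\big)\,d\mu\gtrsim bh^d\Big(\frac{7\vartheta}{16}-\frac\vartheta4-o(1)\Big).$$
Summing over these cells gives $\mathsf W_2(\nu_0,\nu_1)\ge\mathsf W_1(\nu_0,\nu_1)\gtrsim b$.

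The unfairness on $\mathcal F_1$ is thus of order $b^2$, and it is continuous in $b\in(0,b_{\max}]$. It takes every value in $(0,c\rho_n^2]$, which proves property 2.

**Indistinguishability.** The features have the same law under both mixtures, and only the labels of group $1$ differ. Since $nh^d$ grows polynomially, with probability $1-o(1)$ every cell contains at most $2\Lambda nh^d$ points of that group.

Given such features, the labels in a cell have a one-dimensional Gaussian sufficient statistic. Their joint law can be generated, without knowing $\theta$, from independent observations
$$\mathcal N\big(\theta_I\,b\sqrt{2\Lambda nh^d}/\sigma,\ 1\big).$$
The means lie in $[0,s]$ with $s^2\le Cc_0^2k$.

Pass from $\mathcal F_0$ to $\mathcal F_1$ by replacing one copy of $E_0$ by $E_1$ at a time. At each step, condition on the other rows and on the positions of the entries of the other copies. What remains is a uniform arrangement of one copy and $M/2$ zeros.

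Since $M_0^2e^k\le M/2$, Lemma B.1 applies. There are at most $h^{-d}$ steps, so the total variation distance is at most
$$o(1)+h^{-d}(Cc_0^2)^{k/2}.$$
This is $o(1)$ for small enough $c_0$, which proves property 3. ∎

### B.4. Two remaining lemmas

**Lemma B.2.** *Fix $n$, $b$ and $f\in\mathcal F_0$. For small $\eta$, the tilted model $P_f^\eta$ belongs to $\mathcal P$. Moreover, $\mathrm{TV}(P_f,P_f^\eta)\to0$ as $\eta\to0$.*

*Proof.* The tilted feature density converges uniformly to the original one, and the group-wise laws of the regression function do not change. It therefore suffices to show that $f^\eta\to f$ in Hölder norm.

If $\beta\ge1$, the change of variables in Section B.2 shows that $\nu_0$ has a smooth positive density on $[0,a]$. Hence $Q_1^*\circ F_\eta$ tends to the identity in $C^\infty[0,a]$. Since $f$ is smooth, the claim follows.

If $\beta<1$, the maps $Q_1^*\circ F_\eta$ are uniformly Lipschitz and tend uniformly to the identity on the range of $f$. The function $f$ is Lipschitz for fixed $n$. So $f^\eta-f$ has bounded Lipschitz constant and tends uniformly to zero. By interpolation, it tends to zero in $\beta$-Hölder norm. ∎

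**Lemma B.3.** *For every $u\in[0,u_0]$ and every estimator, there is $P\in\mathcal P$ with unfairness $u$ and $P(\mathcal R(\hat f)\ge c\delta_n)\ge1-t$.*

*Proof.* Use uniform features and the functions (11) with $h\asymp n^{-1/(2\beta+d)}$. Pair the cells in each row, and give each pair the coefficients $(0,c_0h^\beta)$ or $(c_0h^\beta,0)$. All these functions have the same law.

Use them in group $1$. In the other groups, use one fixed member of the family plus the constant $\Delta$ defined by $w_1(1-w_1)\Delta^2=u$. Every resulting model has unfairness $u$.

The Varshamov–Gilbert lemma selects $\exp(ch^{-d})$ of these functions at mutual $L^2$ distance at least $cc_0h^\beta$. Their pairwise Kullback–Leibler divergences are at most $Cc_0^2nh^{2\beta}\le Cc_0^2h^{-d}$. For small $c_0$, Fano's inequality shows that every decoder errs with probability at least $1-t$ under some member. Decoding by the nearest function proves the claim. ∎
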